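\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Kernel Construction of Lyapunov Functions via Shadowing of Koopman Eigenfunctions: Relative Error Bounds and Certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze Lyapunov functions built from Koopman eigenfunctions computed by symmetric kernel collocation. The error bound of Giesl et al.\ for this method assumes real eigenvalues and a stability estimate, and we show that this estimate fails. We prove a bound that needs neither assumption and remains informative up to the equilibrium. Consider a $C^m$ vector field in dimension $d\ge2$, $m>d/2$, with Hurwitz Jacobian, a Lipschitz domain compactly contained in the basin of attraction, and a native space embedded in $W_2^{m+1}$. For small fill distance $\rho$, the computed function and its orbital derivative are within $C\Gamma^2\rho^{m-d/2}|x|^2$ of those of an exact Koopman Lyapunov function, which may depend on the collocation points. Here $\Gamma$ is a computable norm of the discrete solution, and Jordan blocks cost a power of $|\log\rho|$. For Sobolev kernels and sufficiently smooth fields, $\Gamma$ stays bounded, provided generalized eigenfunctions are added at resonances. On a Sobolev class of fields, no deterministic sampling algorithm has a better exponent for the orbital derivative. With more smoothness and a modified kernel, the comparison function is independent of the points, and function values gain half an order along orbits that stay in the domain. Finally, a single inequality between $\Gamma$ and $\rho$ certifies the computed function, with no exceptional set around the equilibrium and no prior knowledge of the basin.
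\end{abstract}

\section{Introduction}

Many questions about nonlinear models come down to deciding which initial states are attracted to an equilibrium. A Lyapunov function answers this question through its sublevel sets. Since closed formulas are rarely available, such functions are usually computed, for instance by sums of squares, by continuous piecewise affine (CPA) optimization, from Zubov's equation, or by collocation with radial basis functions \cite{GHreview,Giesl2007,GW}.

Koopman theory suggests a particular candidate. The principal eigenfunctions of the Koopman operator are coordinates in which the flow is linear, so a suitable quadratic form in them is a Lyapunov function on the basin of attraction \cite{MM,LM}. Their smoothness and uniqueness depend on resonances and on the spread of the eigenvalues of the Jacobian \cite{KR,Mezic}.

Lee et al.\ \cite{Lee} compute these eigenfunctions by symmetric collocation in a reproducing kernel Hilbert space. Giesl, Hafstein, Hamzi, Lee, Owhadi, Santin and Vaidya \cite{Source} insert the result into the quadratic form and obtain an approximation $V^*$ of a Lyapunov function $V$. Their main result \cite[Theorem 4]{Source} bounds $V-V^*$ and $\dot V-\dot V^*$ uniformly by a multiple of $\rho^{m-d(1/2-1/q)_+}$. Here $\rho$ is the fill distance, and the native space embeds in $W_2^{m+1}$. The theorem assumes real eigenvalues, eigenfunctions whose nonlinear parts lie in the native space, and an $L^q$-to-$L^\infty$ stability estimate for the eigenfunction equation. That estimate fails on every neighborhood of the equilibrium compactly contained in the basin (Proposition~\ref{prop:nostab}), and it cannot simply be dropped (Section~\ref{sec:ex1}). Moreover, a uniform bound does not determine the sign of $\dot V^*$ near the equilibrium, where $\dot V$ vanishes.

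This paper replaces stability by \emph{shadowing}. The collocation solution need not approximate a prescribed system of eigenfunctions at the order of its residual, but it approximates some exact system at that order, up to logarithms. Let $d\ge2$ and $\theta=m-d/2>0$, and let the Jacobian be any Hurwitz matrix. In items 1 and 3 below, the closure of the domain lies in the basin.
\begin{enumerate}
\item For the method of \cite{Source} there is an exact Koopman Lyapunov function $V_Z$, depending on the collocation points $Z$, with
\[
|V^*(x)-V_Z(x)|+|\dot V^*(x)-\dot V_Z(x)|\le C\,\Gamma^2\rho^{\theta}|x|^2
\]
for small $\rho$, up to a logarithmic factor if there are Jordan blocks (Theorem~\ref{thm:main}). The number $\Gamma$ is read off from the collocation system. It is bounded under the native space assumption of \cite{Source}. For Sobolev kernels it is bounded for every sufficiently smooth field, if finitely many generalized eigenfunctions are added at resonances. This covers complex eigenvalues, which were left open in \cite{Source}.
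\item On a Sobolev class of fields, the exponent $\theta$ for the orbital derivative is optimal among all deterministic algorithms that sample the field (Theorem~\ref{thm:lower}).
\item For smoother fields, a Taylor correction and a polynomial factor in a Sobolev kernel make the comparison function independent of $Z$. Along orbits that stay in the domain, the orders are then $\theta+\frac12$ for the function and $\theta$ for its orbital derivative, without logarithms (Theorem~\ref{thm:fixed}).
\item If $\Gamma^3\rho^\theta$ is small, then $V^*$ is a strict Lyapunov function on each sublevel component that contains the equilibrium and has closure in the domain. No assumption on the basin is needed (Theorem~\ref{thm:cert}).
\end{enumerate}

Section~\ref{sec:background} fixes the setting and discusses related methods. Section~\ref{sec:koopman} treats exact eigenfunctions, and Section~\ref{sec:kernels} their kernel approximation. The bounds for Lyapunov functions are proved in Section~\ref{sec:lyap} and the certificate in Section~\ref{sec:cert}. Two examples follow in Section~\ref{sec:examples}, and open questions in Section~\ref{sec:conclusion}.

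\section{Background on Lyapunov functions}\label{sec:background}

We study $\dot x=f(x)$ with flow $s_t$ under the following standing assumptions.
\begin{enumerate}[({A}1)]
\item We have $d\ge2$, $m>d/2$ is an integer, $f\in C^m(\R^d,\R^d)$, $f(0)=0$, and $E:=Df(0)$ is Hurwitz, that is, its eigenvalues have negative real parts.
\item $\Omega\ni0$ is a bounded Lipschitz domain, and $k$ is a positive definite kernel on $\Omega$ whose native space $\cH_k$ embeds continuously in $W_2^{m+1}(\Omega)$.
\end{enumerate}
Thus $m\ge2$ and $\theta:=m-d/2\ge1/2$. We call $k$ a \emph{Sobolev kernel} if $\cH_k=W_2^{m+1}(\Omega)$ with equivalent norms. The Mat\'ern kernel of the corresponding order is an example \cite{Wendland}.

Let $\cA$ be the basin of attraction of the origin, and put
\[
\Omega_+:=\{x\in\cA:\ s_t(x)\in\Omega\text{ for all }t\ge0\}.
\]
If $\Omega\subset\cA$ is positively invariant, then $\Omega_+=\Omega$. The orbital derivative of a function $V$ is $\dot V(x):=\frac{d}{dt}V(s_t(x))|_{t=0}$.

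\begin{definition}[Strict Lyapunov function]
A continuous function $V$ with an orbital derivative is a strict Lyapunov function on a set $S\ni0$ if $V(0)=0$ and $V(x)>0>\dot V(x)$ for $x\in S\setminus\{0\}$.
\end{definition}

\subsection{Earlier numerical approaches}

Giesl and Wendland \cite{Giesl2007,GW} collocate the equation $\dot V=-|x|^2$ and bound the residual uniformly. This gives a negative orbital derivative outside a small ball, which can be verified by CPA interpolation \cite{GHverify}. For equations of this type, Giesl \cite{Giesl2008} removes the ball by building a Taylor polynomial into the ansatz. Tang \cite{Tang} estimates a Zubov function from snapshots with an error proportional to $|x|$. He uses a sampling inequality for gradients, which costs one power of the fill distance.

For Lyapunov functions made from eigenfunctions, Bierwart and Mauroy \cite{BM1} bound the error of Taylor truncation. They allow complex eigenvalues, but need an analytic non-resonant field and work inside the domain of convergence of the series. Their kernel method \cite{BM2} is validated with probabilistic guarantees. To our knowledge, no relative error bound was previously available for kernel collocation of Koopman eigenfunctions.

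\section{The Koopman operator and its eigenfunctions}\label{sec:koopman}

The Koopman operator maps an observable $\varphi$ to $\varphi\circ s_t$, and an eigenfunction satisfies $\varphi\circ s_t=e^{\lambda t}\varphi$. Vector notation lets us treat real, complex and generalized eigenfunctions together.

\subsection{Systems of principal eigenfunctions}

A \emph{linear model} is a pair of a Hurwitz matrix $A\in\R^{N\times N}$ and an injective matrix $W\in\R^{N\times d}$ with $AW=WE$. We write
\[
L\Psi:=D\Psi\,f-A\Psi ,
\]
and denote by $J$ the size of the largest complex Jordan block of $A$. Since $E$ is similar to a restriction of $A$, its Jordan blocks also have size at most $J$. The pair $(E,I)$ is always a linear model. In \cite{Source}, $A$ is the diagonal matrix of eigenvalues and the rows of $W$ are left eigenvectors, so $J=1$.

\begin{definition}[Eigenfunction system]
An eigenfunction system on an open set $O\ni0$ is a continuous map $\Psi:O\to\R^N$ such that $\Psi(x)=Wx+o(|x|)$ as $x\to0$, and $\Psi(s_t(x))=e^{At}\Psi(x)$ along every orbit segment in $O$. Its nonlinear part is $h(x):=\Psi(x)-Wx$.
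\end{definition}

For the model of \cite{Source}, the components of $\Psi$ are open eigenfunctions in the sense of \cite{Mezic} with the prescribed linear parts.

We use Hartman's theorem \cite{Hartman} in the global form of \cite{LM}. \emph{If $f\in C^2$, $f(0)=0$ and $E$ is Hurwitz, there is a $C^1$ diffeomorphism $\Phi$ from $\cA$ onto an open subset of $\R^d$ with}
\begin{equation}\label{eq:hartman}
\Phi(0)=0,\qquad D\Phi(0)=I,\qquad \Phi(s_t(x))=e^{Et}\Phi(x).
\end{equation}

\paragraph{Constants.}
Fix a closed ball $B_0\subset\Omega$ centered at $0$ and an open ball $B_1\supset\overline\Omega$. Whenever we assume $\overline\Omega\subset\cA$, we also fix a compact neighborhood $U\subset\cA$ of $\overline\Omega$. Put
\[
M_f:=\|f\|_{W_2^m(B_1)}+\|f\|_{C^m(B_0)},\qquad
M_\Phi:=\operatorname{Lip}(\Phi|_U)+\sup_{x\in U\setminus\{0\}}\frac{|x|}{|\Phi(x)|}.
\]
Unless stated otherwise, the positive constants $c$, $C$, $\kappa$ and $\rho_0<1$ depend only on the fixed sets and matrices, on $m$ and $k$, and on upper bounds for $M_f$ and $M_\Phi$. They never depend on the collocation points. The quantity $M_\Phi$ enters only where $\overline\Omega\subset\cA$ is assumed.

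\subsection{Existence of smooth eigenfunction systems}

Let $\lambda=(\lambda_1,\dots,\lambda_d)$ list the eigenvalues of $E$, and let $\alpha_-$ and $\alpha_+$ be the smallest and largest of the numbers $-\operatorname{Re}\lambda_i$. Set
\[
\ell:=\lfloor\alpha_+/\alpha_-\rfloor+1\ge2 .
\]
A resonance is a relation $\lambda_i=\gamma\cdot\lambda$ with $\gamma\in\mathbb N_0^d$ and $|\gamma|\ge2$. At a resonance, smooth principal eigenfunctions may not exist, but smooth generalized ones do. The next statement is a version of the classical Poincar\'e--Sternberg argument \cite{Sternberg,KR}, written with the path integral of \cite{Deka}. We include the proof for completeness.

\begin{proposition}[Existence]\label{prop:exist}
Let $f\in C^\sigma$ for an integer $\sigma\ge\ell$. The Taylor polynomial of $f$ of degree $\ell-1$ at $0$ determines a linear model $(A,W)$ and a polynomial map $\bp$ for which there is an eigenfunction system $\Psi\in C^\sigma(\cA,\R^N)$ with $\Psi=\bp+O(|x|^\ell)$. Every eigenvalue of $A$ is an eigenvalue of $E$. If there are no resonances, then $N=d$ and $W$ can be any invertible matrix.
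\end{proposition}

\begin{proof}
Let $\cP$ be the space of real polynomials of degree less than $\ell$ without constant term. For $p\in\cP$, let $Kp\in\cP$ be the Taylor polynomial of $\nabla p\cdot f$ of degree $\ell-1$. The operator $K$ is block triangular with respect to the degree, with eigenvalues $\gamma\cdot\lambda$, $1\le|\gamma|<\ell$. Let $\cP_0$ be its real spectral subspace for the eigenvalues of $E$. The surjection $\pi p:=\nabla p(0)$ satisfies $\pi K=E^\top\pi$. It therefore annihilates the complementary spectral subspace, and $\pi\cP_0=\R^d$.

Let the components of $\bp$ be a basis of $\cP_0$, define $A$ by $K\bp=A\bp$, and put $W:=D\bp(0)$. Then $W$ is injective, and comparing linear terms gives $WE=AW$. Without resonances, $\pi|_{\cP_0}$ is bijective, which gives the last assertion.

Choose $a<\alpha_-$ with $a\ell>\alpha_+$. Locally uniformly in $x\in\cA$, with constants depending on $f$,
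\begin{equation}\label{eq:flow}
|D^js_t(x)|\le Ce^{-at},\qquad 0\le j\le\sigma,\quad t\ge0 .
\end{equation}
For $j=0$ this is exponential stability. Since $Df(s_t(x))\to E$, the propagator of the variational equation from time $\tau$ to time $t$ is $O(e^{-a(t-\tau)})$, which gives $j=1$. For $j\ge2$, the derivative $D^js_t$ solves the variational equation with a forcing whose terms contain at least two derivatives of $s_t$ of lower order. By induction the forcing is $O(e^{-2at})$, and variation of constants gives \eqref{eq:flow}.

The function $g:=L\bp\in C^\sigma$ satisfies $D^ig(x)=O(|x|^{\max\{\ell-i,0\}})$. By \eqref{eq:flow} and the chain rule, all derivatives of $g\circ s_t$ up to order $\sigma$ are $O(e^{-a\ell t})$. Also $\|e^{-At}\|\le C(1+t)^{J-1}e^{\alpha_+t}$. Hence
\[
\Psi(x):=\lim_{t\to\infty}e^{-At}\bp(s_t(x))=\bp(x)+\int_0^\infty e^{-At}g(s_t(x))\,dt
\]
converges locally in $C^\sigma$. The limit formula gives $\Psi\circ s_t=e^{At}\Psi$. The integral is $O(|x|^\ell)$ because $|s_t(x)|\le Ce^{-at}|x|$.
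\end{proof}

\subsection{Failure of the stability estimate}

The error analysis of \cite{Lee,Source} applies an a priori estimate to the difference of the exact and computed nonlinear parts. No such estimate is available.

\begin{proposition}\label{prop:nostab}
Let $\overline\Omega\subset\cA$, let $\lambda_i$ be real, and let $1\le p,q\le\infty$. There is no constant $C_D$ such that
\[
\|u\|_{L^p(\Omega)}\le C_D\|\nabla u\cdot f-\lambda_iu\|_{L^q(\Omega)}
\]
for all $u\in C^\infty(\overline\Omega)$ with $u(0)=0$ and $\nabla u(0)=0$.
\end{proposition}

\begin{proof}
Let $w$ be a left eigenvector for $\lambda_i$, so that $\varphi:=w^\top\Phi$ is an eigenfunction. Take $\zeta\in C_c^\infty(\R^d)$ equal to $1$ near $0$, and put $u_\delta(x):=(1-\zeta(x/\delta))\varphi(x)$. Then
\[
\nabla u_\delta\cdot f-\lambda_iu_\delta=-\delta^{-1}\varphi(x)\,\nabla\zeta(x/\delta)\cdot f(x)=O(\delta)
\]
uniformly, while $\|u_\delta\|_{L^p}\to\|\varphi\|_{L^p}>0$. Mollification approximates $u_\delta$ in $C^1(\overline\Omega)$ by smooth functions vanishing near $0$.
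\end{proof}

\section{Symmetric kernel collocation}\label{sec:kernels}

\subsection{Kernel approximation of eigenfunction systems}

Fix a linear model. Let $Z\subset\Omega$ be a finite set with fill distance $\rho:=\sup_{x\in\Omega}\min_{z\in Z}|x-z|$, and choose a regularization parameter $0\le\eta\le\rho^{2\theta+2}$. Let $h^*$ minimize
\begin{equation}\label{eq:colloc}
\cJ(g):=\|g\|_{\cH_k^N}^2+\frac1\eta\sum_{z\in Z}\big|L(Wx+g)(z)\big|^2
\quad\text{subject to}\quad g(0)=0,\ Dg(0)=0 .
\end{equation}
For $\eta=0$, the sum is replaced by the constraints $L(Wx+g)|_Z=0$, which we then assume to be consistent. For $\eta=0$ and real diagonal $A$, the problem splits into the $d$ scalar problems of \cite{Source}. Put
\[
\Psi^*(x):=Wx+h^*(x),\qquad r:=L\Psi^*,\qquad \Gamma:=\big(1+\cJ(h^*)\big)^{1/2}.
\]
The value $\cJ(h^*)$ is the scalar product of the right-hand side of the collocation system with its solution vector, so $\Gamma$ is known once $h^*$ is. If some eigenfunction system on $\Omega$ has nonlinear part $h\in\cH_k^N$, then $h$ is admissible in \eqref{eq:colloc} and has zero residual. In that case the constraints are consistent and
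\begin{equation}\label{eq:gamma}
\Gamma^2\le1+\|h\|_{\cH_k^N}^2\qquad\text{for all }Z\text{ and }\eta .
\end{equation}

We extend $\Psi^*$ to $\R^d$ by a bounded Sobolev extension operator. Whether or not such an $h$ exists, we have
\begin{equation}\label{eq:basic}
\|\Psi^*\|_{W_2^{m+1}(\R^d)}+\|\Psi^*\|_{C^{1,1/2}(\R^d)}\le C\Gamma,\qquad \max_Z|r|\le\Gamma\rho^{\theta+1}.
\end{equation}

\subsection{A pointwise bound for the residual}

We need two standard tools of scattered data approximation \cite{NWW,Wendland}. The first is the Bramble--Hilbert lemma \cite{BS}, combined with Sobolev embedding and scaling. Let $B$ be a ball of radius $R$, let $|\cdot|_{j,B}$ be the $W_2^j(B)$ seminorm, and let $[\cdot]_{1/2,B}$ be the H\"older seminorm. For $u\in W_2^{m+1}(B)$ there are polynomials $p$ and $T$ of degrees at most $m$ and $m-1$ with
\begin{gather}
R^{-1}\sup_B|u-p|+\sup_B|D(u-p)|+R^{1/2}[D(u-p)]_{1/2,B}\le CR^\theta|u|_{m+1,B},\label{eq:BH1}\\
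\sup_B|f-T|\le CR^\theta|f|_{m,B}.\label{eq:BH2}
\end{gather}
The second is the norming property of dense point sets.

\begin{lemma}\label{lem:norming}
For each $n$ there are $\kappa\ge2$, $\rho_0$ and $C$ with the following property. If $\rho\le\rho_0$, $x\in\Omega$ and $B=B(x,\kappa\rho)$, then $\sup_B|q|\le C\max_{Z\cap B}|q|$ for all polynomial maps $q$ of degree at most $n$.
\end{lemma}

\begin{proof}
By the cone condition, for small $R=\kappa\rho$ the set $\Omega\cap B(x,R/2)$ contains a ball $B'$ of radius $cR$. Equivalence of norms and scaling give $\sup_B|q|+R\sup_B|Dq|\le C_1\sup_{B'}|q|$, with $C_1$ independent of $R$. Each point of $B'$ is within $\rho$ of a point of $Z\cap B$. Thus $\sup_{B'}|q|\le\max_{Z\cap B}|q|+(C_1/\kappa)\sup_{B'}|q|$. Take $\kappa=2C_1+2$.
\end{proof}

For $\theta>1$ and $\eta=0$, a sampling inequality for $Dr$ would give $|r(x)|\le C\Gamma\rho^{\theta-1}|x|$. We avoid the loss of one order by using that the leading coefficient $f$ of $L$ vanishes at the origin. We also keep track of where the residual can be large.

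\begin{theorem}[Residual]\label{thm:residual}
If $\rho\le\rho_0$, there is an absolutely continuous measure $\mu$ on $\R^d$ of mass at most $1$ such that, for $x\in\overline\Omega$,
\begin{equation}\label{eq:residual}
|r(x)|\le C\Gamma\rho^\theta|x|\,b(x),\qquad
b(x):=\begin{cases}(|x|/\rho)^{1/2},&|x|<\rho,\\[2pt]
\rho/|x|+\mu(B(x,\kappa\rho))^{1/2},&|x|\ge\rho .\end{cases}
\end{equation}
In particular $|r(x)|\le C\Gamma\rho^\theta|x|$.
\end{theorem}

\begin{proof}
Take $\kappa$ from Lemma~\ref{lem:norming} with $n=2m$. Decrease $\rho_0$ so that $B(0,2\kappa\rho_0)\subset B_0$ and $B(x,\kappa\rho_0)\subset B_1$ for all $x\in\Omega$. Let $\mu$ have density $c(\Gamma^{-2}|D^{m+1}\Psi^*|^2+|D^mf|^2)$ on $B_1$ and $0$ elsewhere. For polynomial maps $p$ and $T$, put $q:=Dp\,T-Ap$. Then
\begin{equation}\label{eq:split}
r-q=L(\Psi^*-p)+Dp\,(f-T).
\end{equation}
We will use that $|f(y)|\le C|y|$ on $B_1$. By continuity it suffices to consider $x\in\Omega$.

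\textbf{Part 1 ($|x|\ge\rho$).}
Let $B=B(x,\kappa\rho)$, and take $p$ and $T$ from \eqref{eq:BH1} and \eqref{eq:BH2} with $u=\Psi^*$. On $B$ we have $|f|\le C|x|$ and $|Dp|\le C\Gamma$. Hence
\[
\sup_B|r-q|\le C\Gamma\rho^\theta\big(|x|\,\mu(B)^{1/2}+|f|_{m,B}\big).
\]
If $B\subset B_0$, then $|f|_{m,B}\le C\rho^{d/2}\le C\rho$. Otherwise $|x|\ge c$, and $|f|_{m,B}\le C|x|\mu(B)^{1/2}$. In both cases
\[
\sup_B|r-q|\le C\Gamma\rho^\theta\big(\rho+|x|\,\mu(B)^{1/2}\big).
\]
By \eqref{eq:basic}, the same bound holds for $|q|$ on $Z\cap B$. By Lemma~\ref{lem:norming} it holds for $|q|$ on $B$, and therefore for $|r(x)|$.

\textbf{Part 2 ($|x|<\rho$).}
Let $B=B(0,\kappa\rho)$. Take $p$ from \eqref{eq:BH1}, and add to it the affine Taylor polynomial of $\Psi^*-p$ at $0$. Now $p(0)=0$ and $Dp(0)=W$, and the H\"older seminorm in \eqref{eq:BH1} is unchanged. For $y\in B$ this gives
\[
|(\Psi^*-p)(y)|+|y|\,|D(\Psi^*-p)(y)|\le C\Gamma\rho^\theta|y|(|y|/\rho)^{1/2},\qquad |Dp(y)|\le C\Gamma .
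\]
Let $T$ be the Taylor polynomial of $f$ at $0$ of degree $m-1\ge1$. Since $m-1\ge\theta$,
\[
|(f-T)(y)|\le C|y|^m\le C\rho^\theta|y|(|y|/\rho)^{1/2}.
\]
By \eqref{eq:split}, $|(r-q)(y)|\le C\Gamma\rho^\theta|y|(|y|/\rho)^{1/2}$ on $B$. As in Part 1, it follows that $\sup_B|q|\le C\Gamma\rho^{\theta+1}$. Moreover $q(0)=0$ and $Dq(0)=WE-AW=0$. Equivalence of norms for polynomials now gives $|q(x)|\le C\Gamma\rho^{\theta+1}(|x|/\rho)^2$, and \eqref{eq:residual} follows.
\end{proof}

An orbit needs a time of order $|\log\rho|$ to reach $B(0,\rho)$. Nevertheless, the integral of $b$ along it is bounded independently of $\rho$.

\begin{lemma}\label{lem:orbit}
Let $\overline\Omega\subset\cA$ and fix $\kappa$. Let $\mu$ be a Borel measure of mass at most $1$, and define $b$ by \eqref{eq:residual}. For $y\ne0$, put $I_y:=\{t\in\R:e^{Et}y\in\Phi(U)\}$ and $x(t):=\Phi^{-1}(e^{Et}y)$ for $t\in I_y$. Then
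\[
\int_{I_y}|x(t)|\,\mu\big(B(x(t),\kappa\rho)\big)\,dt\le C\rho,\qquad \int_{I_y}b(x(t))\,dt\le C .
\]
\end{lemma}

\begin{proof}
Let $|\cdot|_E$ be the norm given by a quadratic Lyapunov function for $E$, and put $\omega(t):=|e^{Et}y|_E$. Then $-\dot\omega\ge c\omega$. On $I_y$ we have $c\omega(t)\le|x(t)|\le C\omega(t)$ and $|\omega(t)-\omega(t')|\le C|x(t)-x(t')|$.

Fix $z\in\R^d$. On the set of $t\in I_y$ with $|x(t)-z|<\kappa\rho$, the monotone function $\omega$ takes values in an interval of length $C\rho$. Since $|x(t)|\le-C\dot\omega(t)$, the integral of $|x(t)|$ over this set is at most $C\rho$. Integrating with respect to $d\mu(z)$ proves the first bound.

Let $I'=\{t\in I_y:|x(t)|\ge\rho\}$. Then $\int_{I'}|x(t)|^{-1}dt\le C\int_{c\rho}^\infty\omega^{-2}d\omega\le C/\rho$. This controls the term $\rho/|x|$ in $b$. With the first bound and the Cauchy--Schwarz inequality, it also gives
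\[
\int_{I'}\mu\big(B(x(t),\kappa\rho)\big)^{1/2}dt\le(C\rho)^{1/2}(C/\rho)^{1/2}\le C.
\]
The set $I_y\setminus I'$ contributes at most $C\int_0^{C\rho}(\omega/\rho)^{1/2}\omega^{-1}d\omega\le C$.
\end{proof}

\subsection{Shadowing by exact eigenfunctions}

We now remove the residual by a small correction. Integrating it forward in time, as in the path-integral formula, would amplify it, because the fastest eigenvalue is paired with the slowest decay of the orbit. We therefore integrate one part forward and the other backward. The idea comes from Levinson's asymptotic integration of linear systems \cite{Levinson}. Here the splitting depends on the direction of the state. Put
\[
\eps_\rho:=\rho^\theta(1+|\log\rho|)^{2J-2},
\]
so that $\eps_\rho=\rho^\theta$ when $A$ is diagonalizable over $\mathbb C$.

\begin{theorem}[Shadowing]\label{thm:shadow}
Let $\overline\Omega\subset\cA$ and $\rho\le\rho_0$. There is an eigenfunction system $\Psi_Z$ on $\Omega$ with
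\[
|\Psi^*(x)-\Psi_Z(x)|\le C\Gamma\eps_\rho|x|,\qquad x\in\Omega .
\]
If $m>d/2+1$, then $\Psi_Z$ is $C^1$ on $\Omega\setminus\{0\}$.
\end{theorem}

\begin{proof}
\textbf{Part 1 (Linear coordinates).}
The function $r$ is continuous on $\R^d$, and $|x|b(x)$ is continuous and positive near $\partial\Omega$. Thus \eqref{eq:residual} holds, with twice the constant, on a neighborhood of $\overline\Omega$ inside $U$. Let $0\le\zeta\le1$ be a smooth cutoff supported there and equal to $1$ on $\overline\Omega$. On $\Phi(U)$ define $g:=(\zeta r)\circ\Phi^{-1}$ and $\beta:=b\circ\Phi^{-1}$, and extend both by zero. Then $g$ is continuous with compact support. By Lemma~\ref{lem:orbit},
\begin{equation}\label{eq:g}
|g(y)|\le C\Gamma\rho^\theta|y|\beta(y),\qquad
\beta(y)\le C\min\{1,(|y|/\rho)^{1/2}\},\qquad
\int_\R\beta(e^{Et}y)\,dt\le C .
\end{equation}

\textbf{Part 2 (The correction).}
Let $\alpha$ range over the distinct numbers $-\operatorname{Re}\lambda'$, where $\lambda'$ is an eigenvalue of $A$. Let $\Pi_\alpha$ be the real spectral projection of $A$ for the eigenvalues with real part $-\alpha$. Let $F_\alpha$ be the spectral projection of $E$ for the eigenvalues with real part at most $-\alpha$, and put $S_\alpha:=I-F_\alpha$. Then
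\begin{equation}\label{eq:dich}
\begin{aligned}
\|e^{-At}\Pi_\alpha\|\,\|e^{Et}F_\alpha\|&\le C(1+t)^{2J-2},&&t\ge0,\\
\|e^{-At}\Pi_\alpha\|\,\|e^{Et}S_\alpha\|&\le Ce^{-c|t|},&&t\le0 .
\end{aligned}
\end{equation}
For $y\ne0$ put $\chi_\alpha(y):=|F_\alpha y|^2/(|F_\alpha y|^2+|S_\alpha y|^2)$. This function satisfies
\begin{equation}\label{eq:chi}
\chi_\alpha(y)|y|\le C|F_\alpha y|,\qquad(1-\chi_\alpha(y))|y|\le C|S_\alpha y|,\qquad|\nabla\chi_\alpha(y)|\,|y|^2\le C|F_\alpha y| .
\end{equation}
Define $v(0):=0$ and, for $y\neq0$,
\[
v(y):=\sum_\alpha\left[\int_{-\infty}^0e^{-At}\Pi_\alpha\big((1-\chi_\alpha)g\big)(e^{Et}y)\,dt-\int_0^\infty e^{-At}\Pi_\alpha(\chi_\alpha g)(e^{Et}y)\,dt\right].
\]
By \eqref{eq:g}--\eqref{eq:chi}, the integrands decay exponentially in $|t|$, locally uniformly in $y$. Hence $v$ is continuous away from $0$, and
\begin{equation}\label{eq:v}
|v(y)|\le C\Gamma\rho^\theta|y|\left[\int_{-\infty}^0e^{-c|t|}\beta(e^{Et}y)\,dt+\int_0^\infty(1+t)^{2J-2}\beta(e^{Et}y)\,dt\right].
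\end{equation}
The vector $e^{-A\tau}v(e^{E\tau}y)$ is given by the formula for $v(y)$ with the limit of integration $0$ replaced by $\tau$. Its derivative in $\tau$ is therefore $e^{-A\tau}g(e^{E\tau}y)$. By \eqref{eq:hartman}, $u:=v\circ\Phi$ satisfies $\dot u=Au+r$ along orbits in $\Omega$. Consequently $\Psi_Z:=\Psi^*-u$ satisfies $\dot\Psi_Z=A\Psi_Z$ there.

\textbf{Part 3 (Size of the correction).}
The first integral in \eqref{eq:v} is at most $C$. Fix $0<a<\alpha_-$ and split the second at $t_\rho:=|\log\rho|/a$. By \eqref{eq:g}, the interval $[0,t_\rho]$ contributes at most $C(1+t_\rho)^{2J-2}$. For $y\in\Phi(U)$ and $t\ge t_\rho$ we have $\beta(e^{Et}y)\le Ce^{-a(t-t_\rho)/2}$, so the remainder obeys the same bound. This proves $|u(x)|\le C\Gamma\eps_\rho|x|$.

For fixed $Z$, both integrals in \eqref{eq:v} tend to zero as $y\to0$, by dominated convergence. Thus $\Psi_Z(x)=Wx+o(|x|)$, and $\Psi_Z$ is an eigenfunction system.

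\textbf{Part 4 (Regularity).}
In this part, constants may depend on $Z$ and $f$. If $m>d/2+1$, then $\Psi^*\in C^2$, and
\[
Dr=D^2\Psi^*[f,\cdot\,]+D\Psi^*Df-AD\Psi^*=O(|x|),
\]
since the last two terms together form a $C^1$ function that vanishes at $0$. Hence $g\in C^1$, $|Dg(y)|\le C|y|$ and $|g(y)|\le C|y|^2$. By \eqref{eq:chi}, $|D(\chi_\alpha g)(y)|\le C|F_\alpha y|$. The $y$-derivative of the forward integrand is then bounded by $C(1+t)^{2J-2}\|e^{Et}\|\,|y|$, which is integrable. Near any $y\ne0$, the backward integrand vanishes outside a bounded time interval, because $g$ has compact support. Therefore $v\in C^1(\R^d\setminus\{0\})$.
\end{proof}

\section{Error bounds for the constructed Lyapunov functions}\label{sec:lyap}

Fix symmetric positive definite matrices $P$ and $Q$ with $A^\top P+PA=-Q$. Given an eigenfunction system $\Psi$ on $\Omega$, we call $V:=\Psi^\top P\Psi$ a \emph{Koopman Lyapunov function}. It satisfies $\dot V=-\Psi^\top Q\Psi$. For $x\in\Omega_+\setminus\{0\}$ we have $\Psi(s_t(x))\ne0$ for large $t$, and so $\Psi(x)\ne0$. Thus $V$ is a strict Lyapunov function on $\Omega_+$. As in \cite{Source}, the computed function is
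\begin{equation}\label{eq:Vstar}
V^*:=\Psi^{*\top}P\Psi^*,\qquad\text{with}\qquad \dot V^*=-\Psi^{*\top}Q\Psi^*+2\Psi^{*\top}Pr .
\end{equation}

\subsection{Relative error bounds}

\begin{theorem}[Main theorem]\label{thm:main}
Assume (A1), (A2) and $\overline\Omega\subset\cA$, and fix any linear model. For every $Z$ with $\rho\le\rho_0$, there is a Koopman Lyapunov function $V_Z$ on $\Omega$ with the following properties.
\begin{enumerate}[(i)]
\item For all $x\in\Omega$,
\[
|V^*(x)-V_Z(x)|+|\dot V^*(x)-\dot V_Z(x)|\le C\,\Gamma^2\eps_\rho\,|x|^2 .
\]
\item For each $\Gamma_0$ there are $\rho_1,C_1>0$, independent of $Z$, such that $\Gamma\le\Gamma_0$ and $\rho\le\rho_1$ imply
\[
|V^*-V_Z|\le C_1\eps_\rho V_Z,\qquad|\dot V^*-\dot V_Z|\le C_1\eps_\rho|\dot V_Z|\qquad\text{on }\Omega_+ .
\]
\end{enumerate}
The number $\Gamma$ is bounded independently of $Z$ if some eigenfunction system has its nonlinear part in $\cH_k^N$. This is the case whenever $k$ is a Sobolev kernel, $f\in C^{\max\{\ell,m+1\}}$, and the linear model is that of Proposition~\ref{prop:exist}.
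\end{theorem}

\begin{proof}
Let $V_Z:=\Psi_Z^\top P\Psi_Z$, with $\Psi_Z$ from Theorem~\ref{thm:shadow}. By \eqref{eq:Vstar},
\begin{align*}
V^*-V_Z&=(\Psi^*+\Psi_Z)^\top P(\Psi^*-\Psi_Z),\\
\dot V^*-\dot V_Z&=-(\Psi^*+\Psi_Z)^\top Q(\Psi^*-\Psi_Z)+2\Psi^{*\top}Pr .
\end{align*}
Since $\eps_\rho\le C$, \eqref{eq:basic} and Theorem~\ref{thm:shadow} give $|\Psi^*(x)|+|\Psi_Z(x)|\le C\Gamma|x|$. Now (i) follows from Theorems~\ref{thm:residual} and~\ref{thm:shadow}.

For (ii) we use Theorem~\ref{thm:cert}(i) below, whose proof relies only on \eqref{eq:basic}, \eqref{eq:Vstar} and Theorem~\ref{thm:residual}. For small $\rho$ it gives $V^*\ge c\Gamma_0^{-4}|x|^2$ on $\Omega_+$. After decreasing $\rho_1$, (i) gives the same bound for $V_Z$ with $c/2$ in place of $c$. Since $|\dot V_Z|\ge cV_Z$, (ii) follows from (i). The last two assertions follow from \eqref{eq:gamma} and Proposition~\ref{prop:exist}.
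\end{proof}

\begin{remark}[Dependence on the points]\label{rem:focus}
In general $V_Z$ cannot be replaced by the Lyapunov function made from the smooth eigenfunctions, even when these are unique; see Section~\ref{sec:ex1}. If all eigenvalues of $A$ have the same real part, however, then $\chi_\alpha=1$. Since $h^*(x)=O(|x|^{3/2})$, we then have
\[
\Psi_Z(x)=\lim_{t\to\infty}e^{-At}\Psi^*(s_t(x))=\lim_{t\to\infty}e^{-At}Ws_t(x),\qquad x\in\Omega_+ ,
\]
which does not depend on $Z$. This includes every planar focus with the model $(E,I)$.
\end{remark}

\subsection{Optimality of the exponent}

Fix a Hurwitz matrix $E$, the model $(E,I)$ and a Sobolev kernel. Let $\cF_M$ consist of the $C^\infty$ fields with $f(0)=0$, $Df(0)=E$ and $\cA=\R^d$ that have a linearization $\Phi(x)=x+h(x)$ as in \eqref{eq:hartman} with
\[
M_f+M_\Phi+\|h\|_{\cH_k^d}\le M .
\]
Collocation uses only $E$ and the values of $f$ on $Z$. With $n$ points and $\rho\le Cn^{-1/d}$, Theorem~\ref{thm:main} gives the error $O(n^{-\theta/d}(\log n)^{2J-2})$ uniformly on $\cF_M$. The matching lower bound uses the classical device of a bump hidden between the sample points \cite{Novak}. The additional difficulty is that it must hold for every choice of the comparison function.

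\begin{theorem}[Lower bound]\label{thm:lower}
Let $B_0$ be sufficiently small and $M$ sufficiently large. There is $c>0$ with the following property. Suppose a deterministic algorithm evaluates $f$ at $n\geq1$ points, possibly adaptively, and returns $\widetilde V\in C^1(\Omega)$. Then there is $f\in\cF_M$ such that
\[
\sup_\Omega|\nabla\widetilde V\cdot f-\dot V|\ge c\,n^{-\theta/d}
\]
for every Koopman Lyapunov function $V$ of $f$ on $\Omega$.
\end{theorem}

\begin{proof}
\textbf{Part 1 (Two indistinguishable fields).}
Choose $t_j\to\infty$ such that $e^{Et_j}/\|e^{Et_j}\|$ converges to a matrix $X$, so that $\|X\|=1$. Choose an ellipsoid $\mathcal E=\{x^\top Px<c\}\subset\Omega$ and a closed ball $B_*\subset\mathcal E$ disjoint from $\ker X$. Take $B_0$ disjoint from $B_*$.

Run the algorithm on $f_0(x):=Ex$. Some ball $B=B(x_0,\delta)\subset B_*$ with $\delta=cn^{-1/d}$ contains none of the evaluation points. Let $\zeta\in C_c^\infty(B(0,1))$ equal $1$ near $0$, and put
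\[
h(x):=\tau(x-x_0)\,\zeta\Big(\frac{x-x_0}{\delta}\Big),\qquad\tau:=c'\delta^\theta .
\]
For small $c'$ we have $\tau\le1$ and $\|Dh\|\le1/2$. Then $\Phi_1(x):=x+h(x)$ is a diffeomorphism of $\R^d$ that maps $B$ onto itself. It linearizes the field
\[
f_1:=(D\Phi_1)^{-1}E\Phi_1=f_0+(I+Dh)^{-1}(Eh-Dh\,f_0).
\]
Both $h$ and $f_1-f_0$ are supported in $B$. Their derivatives of order $j$ are $O(\tau\delta^{1-j})$ and $O(\tau\delta^{-j})$, respectively. Hence $\|h\|_{W_2^{m+1}}+\|f_1-f_0\|_{W_2^m}\le C\tau\delta^{-\theta}\le C$. Thus $f_0,f_1\in\cF_M$ with $M$ independent of $n$, and the algorithm returns the same $\widetilde V$ for both fields.

\textbf{Part 2 (Comparison along one orbit).}
For $i=0,1$, let $V_i=\Psi_i^\top P\Psi_i$ be a Koopman Lyapunov function of $f_i$, and suppose that both errors are at most $\epsilon$. It suffices to show $\epsilon\ge c\tau$.

The forward orbits of $x_0$ are $\xi_0(t)=e^{Et}x_0$ and $\xi_1(t)=\Phi_1^{-1}(e^{Et}x_0)$, and they stay in $\mathcal E$. There is $t_*$, independent of $n$, after which they coincide and lie in $B_0$, where $f_0=f_1$. The functions $g_i(t):=\dot V_i(\xi_i(t))$ therefore satisfy $|g_0-g_1|\le2\epsilon$ on $[t_*,t_*+1]$. Both belong to the span of the entries of $e^{E^\top t}Qe^{Et}$, which is a fixed finite-dimensional space of analytic functions. It follows that $|g_0(0)-g_1(0)|\le C\epsilon$.

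Put $a:=\nabla\widetilde V(x_0)\cdot Ex_0$. Since $f_1(x_0)=Ex_0/(1+\tau)$, we have $|a-g_0(0)|\le\epsilon$ and $|a/(1+\tau)-g_1(0)|\le\epsilon$. Hence $\tau|a|\le C\epsilon$.

Finally, $e^{Et}\Psi_0(x_0)=\Psi_0(e^{Et}x_0)=e^{Et}x_0+o(\|e^{Et}\|)$, so $X\Psi_0(x_0)=Xx_0$. Thus $|\Psi_0(x_0)|\ge\min_{x\in B_*}|Xx|>0$, and $|a|\ge|g_0(0)|-\epsilon\ge c-\epsilon$. Together with $\tau|a|\le C\epsilon$, this gives $\epsilon\ge c\tau$.
\end{proof}

For diagonalizable $E$, the collocation method is therefore optimal on $\cF_M$ for the orbital derivative, up to a constant factor. In particular, the exponents $m-d(1/2-1/q)_+$ with $q<\infty$ that appear in \cite[Theorem 4]{Source} cannot be attained uniformly on this class.

\subsection{Convergence to a prescribed Lyapunov function}

A change of kernel forces convergence to the smooth system $\Psi$ of Proposition~\ref{prop:exist}, with no condition on the placement of the points other than a small fill distance. Put
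\[
k_\ell(x,y):=(x\cdot y)^\ell k(x,y).
\]
Kernels with such a factor of low degree have been used to encode an equilibrium; see \cite{EH,Tang} and the references there. For the use of a Taylor polynomial, compare \cite{Giesl2008}. Let $h^\sharp$ be the element of least norm in $\cH_{k_\ell}^N$ with $L(\bp+h^\sharp)|_Z=0$. Set $\Psi^\sharp:=\bp+h^\sharp$ and $V^\sharp:=\Psi^{\sharp\top}P\Psi^\sharp$.

\begin{theorem}[Prescribed limit]\label{thm:fixed}
Let $\overline\Omega\subset\cA$, let $k$ be a Sobolev kernel, and let $f\in C^{\ell+m+1}$. Take $A$, $W$, $\bp$ and $\Psi$ from Proposition~\ref{prop:exist}, and let $V=\Psi^\top P\Psi$. There are $C,\rho_0>0$, depending on $f$ but not on $Z$, such that for $\rho\le\rho_0$ and $x\in\Omega_+$,
\[
|V^\sharp(x)-V(x)|\le C\rho^{\theta+1/2}|x|^{\ell+1},\qquad
|\dot V^\sharp(x)-\dot V(x)|\le C\rho^{\theta}|x|^{\ell+1}.
\]
\end{theorem}

\begin{proof}
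\textbf{Part 1 (Form of the error).}
By the sum and product rules for kernels \cite{Aronszajn}, $\cH_{k_\ell}$ consists of the sums $\sum_{|\gamma|=\ell}x^\gamma g_\gamma$ with $g_\gamma\in\cH_k$. Its norm is equivalent to the infimum of $\sum_\gamma\|g_\gamma\|_{\cH_k}$ over all such representations. Multiply $\Psi-\bp$ by a smooth cutoff that is supported in $\cA$ and equals $1$ on $\overline\Omega$. Taylor's formula with integral remainder writes the product as such a sum, with $g_\gamma\in C^{m+1}(\R^d)$. Hence $\Psi-\bp\in\cH_{k_\ell}^N$, so $h^\sharp$ exists and its norm is at most that of $\Psi-\bp$. After extending the coefficients, we have
\[
u:=\Psi^\sharp-\Psi=\sum_{|\gamma|=\ell}x^\gamma u_\gamma,\qquad\|u_\gamma\|_{W_2^{m+1}(\R^d)}\le C,\qquad Lu|_Z=0 .
\]
The sum defines $u$ on all of $\R^d$.

\textbf{Part 2 (Residual).}
Let $\mu$ have density $c\sum_\gamma|D^{m+1}u_\gamma|^2$ and mass at most $1$. Take $\kappa$ from Lemma~\ref{lem:norming} with $n=\ell+2m$. We claim that
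\begin{equation}\label{eq:res2}
|Lu(x)|\le C\rho^\theta|x|^\ell\big(\rho+|x|\,\mu(B(x,\kappa\rho))^{1/2}\big),\qquad x\in\Omega .
\end{equation}
Let $B=B(x_c,\kappa\rho)$, where $x_c=x$ if $|x|\ge\rho$ and $x_c=0$ otherwise. Approximate each $u_\gamma$ on $B$ by $p_\gamma$ as in \eqref{eq:BH1}, and put $p(y):=\sum_\gamma y^\gamma p_\gamma(y)$. Let $T$ be the Taylor polynomial of $f$ at $x_c$ of degree $m+1$, and let $q:=Dp\,T-Ap$. As in \eqref{eq:split}, using $|f(y)|\le C|y|$ and $|Dp(y)|\le C|y|^{\ell-1}$, we obtain
\[
|(Lu-q)(y)|\le C\rho^\theta|y|^\ell(\rho+|y|)\mu(B)^{1/2}+C|y|^{\ell-1}|y-x_c|^{m+2},\qquad y\in B .
\]
If $|x|\ge\rho$, this is bounded on $B$ by the right-hand side of \eqref{eq:res2}, and Lemma~\ref{lem:norming} proves the claim. If $|x|<\rho$, it is bounded by $C\rho^{\theta+1}|y|^\ell$, and Lemma~\ref{lem:norming} gives $\sup_B|q|\le C\rho^{\theta+1+\ell}$. In this case $T(0)=0$, so $q$ has no terms of degree below $\ell$. Hence $|q(x)|\le C\rho^{\theta+1}|x|^\ell$, which completes the proof of \eqref{eq:res2}.

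\textbf{Part 3 (Integration).}
Let $x\in\Omega_+$. Since $\ell\alpha_->\alpha_+$, we have $\|e^{-At}\|\,|s_t(x)|^\ell\le Ce^{-ct}|x|^\ell$. Thus $e^{-At}u(s_t(x))\to0$ and
\[
u(x)=-\int_0^\infty e^{-At}(Lu)(s_t(x))\,dt .
\]
Insert \eqref{eq:res2}, and apply the Cauchy--Schwarz inequality and the first bound of Lemma~\ref{lem:orbit}. This gives
\[
|u(x)|\le C\rho^\theta|x|^\ell\left(\rho+\rho^{1/2}\Big(\int_0^\infty|s_t(x)|\,dt\Big)^{1/2}\right)\le C\rho^{\theta+1/2}|x|^\ell .
\]
We also have $|L\Psi^\sharp(x)|\le C\rho^\theta|x|^\ell$ and $|\Psi(x)|+|\Psi^\sharp(x)|\le C|x|$. The two identities in the proof of Theorem~\ref{thm:main}, applied to $\Psi^\sharp$ and $\Psi$, give the result.
\end{proof}

By compactness, $V$ and $-\dot V$ are bounded below by a multiple of $|x|^2$ on $\overline\Omega$. These estimates are therefore relative error bounds as well.

\section{Certification of the computed Lyapunov function}\label{sec:cert}

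In applications the basin is unknown, so we do not assume $\overline\Omega\subset\cA$ in this section. The constants depend on $f$ only through $E$ and $M_f$. Let $a_0>0$ be the largest number for which $Q-a_0P$ is positive semidefinite. Every Koopman Lyapunov function satisfies $\dot V\le-a_0V$.

\begin{theorem}[Certificate]\label{thm:cert}
Assume (A1) and (A2), and fix any linear model. There is $c_*>0$ such that the inequality
\begin{equation}\label{eq:test}
\Gamma^3\rho^\theta\le c_*
\end{equation}
has the following consequences.
\begin{enumerate}[(i)]
\item For all $x\in\Omega_+$,
\[
V^*(x)\ge c\,\Gamma^{-4}|x|^2,\qquad
\dot V^*(x)\le-(a_0-C\Gamma^3\rho^\theta)V^*(x)\le-\tfrac12a_0V^*(x).
\]
\item Let $R>0$, and let $S$ be the connected component of $\{x\in\Omega:V^*(x)<R\}$ that contains $0$. If $\overline S\subset\Omega$, then $S\subset\Omega_+$. In particular, $S$ lies in the basin of attraction and $V^*$ is a strict Lyapunov function on $S$.
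\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1 (Positivity and decay).}
Since $\Gamma\ge1$, a small $c_*$ ensures $\rho\le\rho_0$. By \eqref{eq:basic}, $|h^*(x)|\le C\Gamma|x|^{3/2}$ on $B_0$. Hence there is $\delta=c\Gamma^{-2}$ such that $\overline{B(0,\delta)}\subset B_0$ and $V^*(x)\ge c_1|x|^2$ for $|x|\le\delta$. Put $R_0:=c_1\delta^2$. The open set $O:=\{x\in\Omega:V^*(x)<R_0\}$ does not meet the sphere $|x|=\delta$. It thus splits into an open part $O_0$ inside the sphere and an open part $O_1$ outside it.

On $\Omega\setminus O_1$ we have $V^*(x)\ge c\Gamma^{-4}|x|^2$, because $\Omega$ is bounded. There, Theorem~\ref{thm:residual} gives
\[
|2\Psi^{*\top}Pr|\le C(V^*)^{1/2}\,\Gamma\rho^\theta|x|\le C\Gamma^3\rho^\theta V^* .
\]
By \eqref{eq:Vstar}, all inequalities in (i) hold on $\Omega\setminus O_1$ if $c_*$ is small.

In particular $\dot V^*<0$ on the level set $\{V^*=R_0\}$. A forward orbit starting in $O_0$ or $O_1$ therefore remains in that set as long as it remains in $\Omega$. Orbits in $O_0$ cannot leave $B(0,\delta)$, and $V^*$ decays exponentially along them, so $O_0\subset\Omega_+$. Orbits that remain in $O_1$ do not converge to $0$, so $O_1\cap\Omega_+=\emptyset$. This proves (i).

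\textbf{Part 2 (Sublevel components).}
If $R\le R_0$, then $S\subset O_0$ by connectedness. Let $R>R_0$. On $\partial S\subset\Omega$ we have $V^*=R$ and $\dot V^*<0$, so $S$ is positively invariant. Since $V^*$ decays exponentially outside $O$, every orbit in $S$ enters $O$ in finite time. The points of $S$ whose orbits enter $O_0$, and those whose orbits enter $O_1$, form two disjoint open sets that cover $S$. The first contains $0$, so it equals $S$. Hence $S\subset\Omega_+$.
\end{proof}

If $\Gamma$ is bounded, as in the last part of Theorem~\ref{thm:main}, then \eqref{eq:test} holds for every sufficiently dense point set. We have not evaluated $c_*$ numerically. Using \eqref{eq:test} in place of CPA verification in a computation would require explicit extension and polynomial approximation constants for $\Omega$.

\section{Examples}\label{sec:examples}

\subsection{Example 1}\label{sec:ex1}

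We show that the unmodified method does not approximate the smooth Lyapunov function at order $\theta$, uniformly for bounded norms of $f$ and $h$. Let $d=2$, $\Omega=(-1,1)^2$ and $P=W=I$, and let $k$ be a Sobolev kernel. Fix a non-integer $\nu\in(3/2,m)$ and a smooth function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. For small $\delta>0$, put
\[
h(x_1):=\delta^{m+1/2}\xi^\nu\psi(\xi),\qquad G(x_1):=\delta^{m+1/2}\xi^{\nu+1}\psi'(\xi),\qquad\xi:=x_1/\delta,
\]
where both functions are zero for $\xi\le1$. Consider
\[
\dot x_1=-x_1,\qquad\dot x_2=-\nu x_2+G(x_1).
\]
The square $\Omega$ is positively invariant, and $\cA=\R^2$. Since $G=x_1h'-\nu h$, the functions $x_1$ and $x_2+h(x_1)$ are principal eigenfunctions. We have $\|G\|_{C^m}\le C\delta^{1/2}$ and
\[
\|h^{(m+1)}\|_{L^2(-1,1)}^2\le\int_1^\infty\big|(\xi^\nu\psi)^{(m+1)}\big|^2d\xi<\infty .
\]
As $h$ vanishes near $0$, the norms $\|f\|_{C^m(\overline\Omega)}$ and $\|h\|_{\cH_k}$ are bounded independently of $\delta$.

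These are the only eigenfunctions in $W_2^{m+1}(\Omega)$ with these linear parts. Indeed, let $u$ be the difference of two such eigenfunctions for $\lambda_i\in\{-1,-\nu\}$. Near $0$ the field is linear and non-resonant, so the Taylor polynomial of $u$ of degree $m-1$ vanishes. By Sobolev embedding, $u=O(|x|^\sigma)$ for every $\sigma<m$. Taking $\sigma>\nu$ gives $u(x)=e^{-\lambda_it}u(s_t(x))\to0$.

Now take the grid $Z=\delta\mathbb Z^2\cap\Omega$, whose fill distance is at most $\sqrt2\,\delta$. The function $G$ vanishes on $Z$, so $h^*=0$ and $V^*=|x|^2$. For $V=x_1^2+(x_2+h(x_1))^2$ we obtain
\[
(V-V^*)(\tfrac12,\tfrac12)\ge h(\tfrac12)=2^{-\nu}\delta^{m+1/2-\nu}.
\]
Since $\nu>3/2$, this is not $O(\rho^{m-1})$. Thus the conclusion of \cite[Theorem 4]{Source} fails if its stability hypothesis is dropped. Theorem~\ref{thm:main} applies to this family with $\Gamma=1$ and constants independent of $\delta$.

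\subsection{Example 2}

The damped Duffing oscillator
\[
\dot x_1=x_2,\qquad\dot x_2=-\delta x_2-\alpha x_1-\beta x_1^3,\qquad\alpha,\beta,\delta>0,
\]
is the second test problem of \cite{Source}, and it has $\cA=\R^2$. With a Sobolev kernel and the model of Proposition~\ref{prop:exist}, Theorems~\ref{thm:main}, \ref{thm:fixed} and~\ref{thm:cert} apply for all parameter values once $\rho$ is small. In the underdamped case $\delta^2<4\alpha$ the eigenvalues are complex, the model is $(E,I)$, and $J=1$. By Remark~\ref{rem:focus}, $V^*$ then converges on $\Omega_+$ to a fixed Koopman Lyapunov function with relative error $O(\rho^{m-1})$.

For a resonant case take $(\alpha,\beta,\delta)=(3,8,4)$. In the coordinates $y_1=3x_1+x_2$ and $y_2=x_1+x_2$,
\[
\dot y_1=-y_1-(y_1-y_2)^3,\qquad\dot y_2=-3y_2-(y_1-y_2)^3 .
\]
Here $\ell=4$, and Proposition~\ref{prop:exist} gives
\[
\bp=\begin{pmatrix}y_1-\frac12y_1^3+\frac34y_1^2y_2-\frac12y_1y_2^2+\frac18y_2^3\\[2pt]
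y_2+\frac32y_1^2y_2-\frac34y_1y_2^2+\frac16y_2^3\\[2pt] y_1^3\end{pmatrix},\quad
A=\begin{pmatrix}-1&0&0\\0&-3&-1\\0&0&-3\end{pmatrix},\quad
W=\begin{pmatrix}3&1\\1&1\\0&0\end{pmatrix}.
\]
There is no $C^3$ eigenfunction with linear part $y_2$. Its cubic Taylor polynomial would be an eigenvector of $K$ for the eigenvalue $-3$, and all such eigenvectors are multiples of $y_1^3$. The native space assumption of \cite{Source} therefore fails for $m\ge4$, and also for the Gaussian kernel. With a Sobolev kernel and one additional component, Theorem~\ref{thm:main} gives the relative error $O(\rho^{m-1}|\log\rho|^2)$ on $\Omega_+$. Theorem~\ref{thm:fixed} gives $O(\rho^{m-1/2})$ for $V^\sharp$ and $O(\rho^{m-1})$ for $\dot V^\sharp$.

\section{Conclusion}\label{sec:conclusion}

The eigenfunction equation does not satisfy the stability estimate on which the earlier analysis rests. On domains compactly contained in the basin, its collocation solutions are nevertheless shadowed by exact eigenfunctions. When the discrete norm $\Gamma$ is bounded, this gives relative errors of order $\rho^{m-d/2}$ on $\Omega_+$ for the Lyapunov function and its orbital derivative, up to logarithms caused by Jordan blocks. For the orbital derivative, the exponent is optimal on the class $\cF_M$. The same residual estimate yields a certificate that includes the equilibrium.

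Some questions remain open. The comparison system in Theorem~\ref{thm:shadow} is differentiable at the origin, but we do not claim that its derivative is continuous there. We have not determined whether the logarithmic factor is necessary. For the Gaussian kernel the a posteriori bounds apply, but we have no a priori bound on $\Gamma$ unless a nonlinear part lies in its native space. Finally, explicit values of $c_*$ on boxes and balls would turn Theorem~\ref{thm:cert} into a practical test.

\end{document}
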